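# On Sharp and Infinitely Flat Boundaries for the Sum Capacity of the Gaussian Many-to-one Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gnanasambandam, Chaluvadi and Bhashyam gave two sum capacity formulas for the $K$-user Gaussian many-to-one interference channel that are attained by decoding all the interference. They require one channel condition for each set of interferers. We study how far these conditions can be relaxed, assuming nonzero gains and powers. The conditions on a single interferer are necessary, for arbitrary codes. The conditions on several interferers behave differently. Near a boundary point where the single-interferer conditions are strict, a violation that costs the simple Han-Kobayashi (HK) scheme $\Delta$ nats costs the sum capacity at most $e^{-c/\Delta}$. For the interference-free formula, the best HK scheme on blocks of $n$ symbols loses $e^{-\Theta(n)}$ there when $\log(1/\Delta)\le n\le 1/(3\Delta)$. We do not determine whether the sum capacity loses anything at all just beyond these points.

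## I. Introduction

In the Gaussian many-to-one interference channel (IC), only the first of $K$ receivers hears the other transmitters. For $K=2$, the capacity under strong interference is classical [2]. For general $K$, the capacity region is known within a constant gap [3], and the sum capacity is known under noisy interference [4]. Conditions for the optimality of successive interference decoding were found in [5]. In [1], these were enlarged using *simple HK schemes*, which use Gaussian inputs without time-sharing or power splitting. That approach was extended to general ICs in [6].

Structured codes can do better. With equal gains $h$ and equal powers $P$, lattice codes achieve the interference-free sum rate when $h^2\ge(1+P)^2/P$ [7], [8]. For $K=3$, this improves on [1] only when $P>\sqrt2$. For two-user ICs, the HK region [9] can be enlarged by coding over two letters of a discrete channel [10]. A Gaussian example in which non-Gaussian inputs beat all Gaussian HK schemes appeared in [11].

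In this paper, we ask what happens to the formulas of [1] when their conditions fail. We consider the cases $\mathcal{MI}K_0$ and $\mathcal{MI}K_1$, in which receiver 1 decodes every interferer. Let $\Delta$ be the amount by which the simple HK scheme falls short of the formula.

1. If a condition on a single interferer fails, no code attains the formula (Theorem 1). In particular, the three-user region $\mathcal{MI}3_1$ cannot be enlarged in this direction.
2. Near a boundary point where the single-interferer conditions are strict, the formula remains correct up to $e^{-c/\Delta}$ (Theorem 2). Such points exist for every $K\ge3$ and all powers.
3. In case $\mathcal{MI}K_0$, every HK scheme on $n$-symbol blocks loses at least a fixed power of $c\,2^{-n/2}\Delta$, whatever its input distributions (Theorem 3). Hence no fixed $n$ achieves sum capacity throughout a neighbourhood of such a point.
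4. For two symmetric interferers of small power $P$, with the power of user 1 fixed, the zone of negligible loss ends at $\Delta\approx P^3$, up to a logarithmic factor (Theorem 4).

In our scheme, two interferers add a weak layer drawn from the same short codebook. Receiver 1 does not need to know who sent which word, and this saves almost one bit per block. That saving is familiar from unsourced random access [12], and gains from identical short codes are known in distributed source coding [13]. The point here is that the layer can be made almost free for all users simultaneously. Our converses use the continuity of entropy due to Polyanskiy and Wu [14].

## II. Channel Model in standard form

The received signals are
$$y_1=x_1+\sum_{j\in\mathcal F}h_jx_j+z_1,\qquad y_j=x_j+z_j,\quad j\in\mathcal F=\{2,\dots,K\},$$
where the noises are standard Gaussian and transmitter $j$ has average power constraint $P_j$. A *channel* is a choice of parameters with all $P_j>0$ and all $h_j\neq0$. Its sum capacity is $C_\Sigma$.

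Logarithms are natural, and $C(x)=\frac12\log(1+x)$. For $j\in\mathcal F$ and $\mathcal N\subseteq\mathcal F$, let
$$t_j=h_j^2,\qquad q_j=t_jP_j,\qquad \nu(\mathcal N)=1+P_1+\sum_{j\in\mathcal N}q_j,$$
$$f(\mathcal N)=\tfrac12\log\nu(\mathcal N)+\sum_{j\in\mathcal F\setminus\mathcal N}C(P_j).$$

## III. Achievable sum rates for HK schemes on blocks

### A. General and simple HK schemes

Let the inputs take values in $\mathbb R^n$, with $E\|X_j\|^2\le nP_j$. Let $X_1,(U_2,X_2),\dots,(U_K,X_K)$ be independent given a time-sharing variable $Q$. Define
$$F(\mathcal N)=\sum_{j\in\mathcal N}I(X_j;Y_j|U_j,Q)+\sum_{j\in\mathcal F\setminus\mathcal N}I(X_j;Y_j|Q)+I(X_1,U_{\mathcal N};Y_1|U_{\mathcal F\setminus\mathcal N},Q).$$
By [1, Thm. 1 and Cor. 1], the HK sum rate constraints are $nS\le F(\mathcal N)$ for all $\mathcal N$. They are met by $nR_j=I(X_j;Y_j|Q)$ for $j\in\mathcal F$ and $nR_1=\min F-n\sum_{j\in\mathcal F} R_j$. If this $R_1$ is negative, silencing user 1 does better. Thus the *$n$-letter HK sum rate*
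$$S_n=\sup\ \tfrac1n\min_{\mathcal N}F(\mathcal N),$$
with the supremum over all such distributions, satisfies $S_n\le C_\Sigma$.

*Simple HK scheme:* Gaussian inputs with $U_j=X_j$ give the sum rate $\min_{\mathcal N}f(\mathcal N)$.

Call $\mathcal A$ *admissible* in either of the following cases:

- *Case $\mathcal{MI}K_0$:* $\mathcal A=\emptyset$.
- *Case $\mathcal{MI}K_1$:* $\mathcal A=\{k\}$ and $1\le t_k\le1+P_1$.

For admissible $\mathcal A$, the converses in [1, Thms. 3 and 4] give $C_\Sigma\le f(\mathcal A)$. Put
$$\Delta=f(\mathcal A)-\min_{\mathcal N}f(\mathcal N),\qquad L=f(\mathcal A)-C_\Sigma .$$
Then $0\le L\le\Delta$. The conditions of [1] say that $\Delta=0$. In the second case, adding $k$ to a set never increases $f$. So in both cases $\Delta=0$ is equivalent to
$$\prod_{j\in\mathcal T}(1+P_j)\le1+\frac{\sum_{j\in\mathcal T}q_j}{\nu(\mathcal A)}\qquad\text{for all }\emptyset\ne\mathcal T\subseteq\mathcal F\setminus\mathcal A. \tag{1}$$
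For $\mathcal T=\{j\}$, this is the *single-interferer condition* $t_j\ge\nu(\mathcal A)$.

### B. A scheme with a shared layer

Fix $0<p\le\theta$ and $0<\delta\le1$. Set $r=C(p/\theta)$ and $M=\lceil e^{nr}\rceil\ge2$. Let $Q=(v_1,\dots,v_M)$ consist of independent $N(0,pI_n)$ vectors, and let $a,b$ be independent uniform indices.

For independent noise $G\sim N(0,\sigma^2I_n)$, put
$$J_1(\sigma^2)=I(a;v_a+G|Q),\qquad J_2(\sigma^2)=I(a,b;v_a+v_b+G|Q).$$
The entropies of $a$ and of the unordered pair $\{a,b\}$ are
$$H_1=\log M,\qquad H_2=2\log M-(1-1/M)\log2\le2H_1-\tfrac13 .$$
Since $v_a+v_b$ depends only on $Q$ and the unordered pair, $J_2\le H_2$.

The next lemma says that the layer looks Gaussian in noise above $\theta$ and is decodable in noise below $\theta$.

**Lemma 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for $m=1,2$, with $\eta=c_1n\exp(-c_2n\delta^2p/\theta)$.*

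*(a) If $\sigma^2\ge(1+\delta)\theta$, then $J_m(\sigma^2)\ge nC(mp/\sigma^2)-\eta$.*

*(b) If $\sigma^2+(m-1)p\le\theta/(1+\delta)$, then $J_m(\sigma^2)\ge H_m-\eta$.*

*Proof.* See Appendix A. ∎

Suppose that two distinct interferers $i,j$ satisfy
$$t_l\le\frac{\theta}{1+\delta},\qquad t_l+q_l-p\ge(1+\delta)\theta,\qquad l=i,j. \tag{2}$$
They transmit
$$h_iX_i=U_i+v_a,\qquad h_jX_j=U_j+v_b,\qquad U_l\sim N(0,(q_l-p)I_n).$$
All other users follow the simple HK scheme. The power constraints hold on average over $Q$.

**Lemma 2.** *Assume (2), and let $m=|\mathcal N\cap\{i,j\}|$. Then $F(\mathcal N)\ge nf(\mathcal N)+g-3\eta$, where we may take*

*(i) $g=0$, if $m=0$ and $\nu(\mathcal N)+p\le\theta/(1+\delta)$;*

*(ii) $g=\frac13$, if $m=2$ and $\nu(\mathcal N)-2p\ge(1+\delta)\theta$;*

*(iii) $g=nC(p/\nu(\mathcal N))-nr-1$, if $m=1$ and $\nu(\mathcal N)-p\ge(1+\delta)\theta$;*

*(iv) $g=-3np-2$ for any $\mathcal N$, if $p\le\frac14$ and $\theta\ge1$.*

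*Proof.* For $l=i,j$, Lemma 1 gives
$$I(X_l;Y_l|Q)=\tfrac n2\log\frac{t_l+q_l-p}{t_l}+J_1(t_l+q_l-p)\ge nC(P_l)-\eta,$$
$$I(X_l;Y_l|U_l,Q)=J_1(t_l)\ge H_1-\eta .$$
With $\sigma^2=\nu(\mathcal N)-mp$, the last term of $F(\mathcal N)$ equals $\frac n2\log\sigma^2+J_2(\sigma^2)-J_2(1)$. Therefore
$$F(\mathcal N)-nf(\mathcal N)\ge mH_1-H_2+\tfrac n2\log\frac{\sigma^2}{\nu(\mathcal N)}+J_2(\sigma^2)-2\eta .$$
Lemma 1(b) gives (i). Lemma 1(a) gives (ii) and (iii), using $2H_1-H_2\ge\frac13$ and $H_1\le nr+1$. For (iv), use $J_2\ge0$, $H_2\le np+2$ and $\frac12\log(1-2p)\ge-2p$. ∎

## IV. Sum capacity results

The converses use the following conditional form of an estimate from [14].

**Lemma 3.** *Let $A,B\in\mathbb R^n$ be conditionally independent given $W$, with $E\|A\|^2\le n\sigma^2$ and $E\|B\|^2\le n\beta^2$. Let $G\sim N(0,\sigma^2I_n)$ be independent of $(B,W)$. If $h(A|W)\ge h(G)-n\epsilon$, then*
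$$|h(B+A|W)-h(B+G|W)|\le n\omega(\epsilon),\qquad\omega(\epsilon)=\epsilon+(3+7\beta/\sigma)\sqrt{2\epsilon}.$$

*Proof.* See Appendix B. ∎

### A. Conditions on a single interferer

**Theorem 1.** *Let $\mathcal A$ be admissible, and suppose that $t_j<\nu(\mathcal A)$ for some $j\in\mathcal F\setminus\mathcal A$. Then*
$$L\ge c\,(\nu(\mathcal A)-t_j)^2,$$
*where $c>0$ can be chosen uniformly on any compact set of channels.*

*Proof.* Write $\nu=\nu(\mathcal A)$, $t=t_j$ and $q=q_j$. Fix $\epsilon>L$, and take a long reliable code of length $n$ with sum rate sufficiently close to $C_\Sigma$. We may subtract the means of the inputs. Put
$$A=X_1+h_kX_k+Z_1,\qquad B=h_jX_j,\qquad Y=A+B,$$
omitting $X_k$ if $\mathcal A=\emptyset$. Let $G\sim N(0,\nu I_n)$ be independent of these.

A genie gives the remaining interfering inputs to receiver 1, so
$$I(X_1;Y_1)\le I(X_1;Y)=I(X_1;A)-I(X_1;B|Y).$$
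Since $t_k\ge1$, we also have $I(X_k;Y_k)\le I(X_k;A|X_1)$. By Fano's inequality, the nonnegative quantities
$$d_1=I(X_1;B|Y),\qquad d_2=h(G)-h(A),\qquad d_3=nC(P_j)-I(X_j;Y_j)$$
therefore satisfy $d_1+d_2+d_3\le n\epsilon$.

Let $s=1/t-1/\nu>0$ and $W=\sqrt s\,B+Z'$, where $Z'$ is fresh standard Gaussian noise. We bound $I(B;W|Y)$ in two ways.

The pair $(W,B+G)$ is equivalent to one observation of $B$ in Gaussian noise of variance $t$. By Lemma 3,
$$\begin{aligned}
I(B;W,Y)&=I(B;W)+h(B+A|W)-h(A)\\
&\ge I(B;W,B+G)-n\omega(\epsilon)=nC(q/t)-d_3-n\omega(\epsilon).
\end{aligned}$$
Also, $I(B;Y)=h(Y)-h(A)\le nC(q/\nu)+d_2$. Subtracting gives
$$I(B;W|Y)\ge nC(sm_0)-d_2-d_3-n\omega(\epsilon),\qquad m_0=\frac{q\nu}{q+\nu}.$$

On the other hand, a linear estimate of $B$ from $Y-X_1$ has mean square error at most $nm_1$, where
$$m_1=\frac{q(\nu-P_1)}{q+\nu-P_1}<m_0 .$$
Hence
$$I(B;W|Y)\le I(X_1;W|Y)+I(B;W|Y,X_1)\le d_1+nC(sm_1).$$

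Comparing the two bounds and letting $\epsilon\downarrow L$, we get
$$C(sm_0)-C(sm_1)\le L+\omega(L).$$
On a compact set of channels, the left side is at least a constant times $\nu-t$, and the right side is at most a constant times $\sqrt L$. ∎

**Corollary 1.** *For $K=3$ and $h_3^2\ge1$, the sum capacity equals $C(P_2)+C(P_1+h_3^2P_3)$ if and only if*
$$h_3^2\le1+P_1\quad\text{and}\quad h_2^2\ge1+P_1+h_3^2P_3 .$$

*Proof.* Sufficiency is from [1]. If the first condition fails, then $C_\Sigma\le f(\emptyset)<f(\{3\})$. If only the second fails, Theorem 1 applies. ∎

*Remark 1.* For $\mathcal A=\emptyset$, necessity follows from known two-user results. The new case is $\mathcal A=\{k\}$. Users 1 and $k$ cannot simply be merged, because receiver 1 need not decode message $k$. The idea that a capacity-achieving codeword is as hard to estimate as a Gaussian vector appears in [15].

### B. Conditions on several interferers

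**Theorem 2.** *Consider a channel for which $\mathcal A$ is admissible and (1) holds. Suppose that (1) is strict whenever $|\mathcal T|=1$, and is an equality for some $\mathcal T$. Then there are a neighbourhood of this channel and constants $c,c',n_0>0$ with the following property. For every channel in the neighbourhood with $\mathcal A$ admissible and $\Delta>0$,*
$$f(\mathcal A)-S_n\le e^{-c'n}\qquad\text{for }n_0\le n\le\frac1{3\Delta}, \tag{3}$$
*and*
$$f(\mathcal A)-e^{-c/\Delta}\le C_\Sigma\le f(\mathcal A). \tag{4}$$

*Proof.* We first choose the pair $i,j$, working at the given channel.

If neither of $\mathcal N,\mathcal N'$ contains the other, then
$$\nu(\mathcal N\cup\mathcal N')\,\nu(\mathcal N\cap\mathcal N')<\nu(\mathcal N)\,\nu(\mathcal N'),$$
and so $f(\mathcal N\cup\mathcal N')+f(\mathcal N\cap\mathcal N')<f(\mathcal N)+f(\mathcal N')$. Thus the minimizers of $f$ form a chain, which includes $\mathcal A$. Let $\mathcal A\cup\mathcal T$ be the next larger member, with $\mathcal T$ disjoint from $\mathcal A$. By assumption, $|\mathcal T|\ge2$.

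For $l\in\mathcal T$, removing $l$ from $\mathcal A\cup\mathcal T$ strictly increases $f$. This is equivalent to $t_l+q_l<\nu(\mathcal A\cup\mathcal T)$. Together with the strict single-interferer conditions, it gives
$$\nu(\mathcal A)<t_l<t_l+q_l<\nu(\mathcal A\cup\mathcal T).$$
The intervals $(t_l,t_l+q_l)$, $l\in\mathcal T$, have total length exactly $\nu(\mathcal A\cup\mathcal T)-\nu(\mathcal A)$, but lie in a shorter interval. Hence two of them, say those of $i$ and $j$, share a point $\theta>1$.

Now choose $p\le\frac14$, then $\delta$, then the neighbourhood, each sufficiently small. We can arrange that throughout the neighbourhood:

- condition (2) holds;
- $\nu(\mathcal A)+p\le\theta/(1+\delta)$ and $\nu(\mathcal A\cup\mathcal T)-2p\ge(1+\delta)\theta$;
- $f(\mathcal N)\ge f(\mathcal A)+4p$ for every $\mathcal N$ outside the original chain.

Take a channel in this neighbourhood and $2/p\le n\le1/(3\Delta)$. We claim that $F(\mathcal N)\ge nf(\mathcal A)-3\eta$ for every $\mathcal N$.

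- If $\mathcal N\subseteq\mathcal A$, use Lemma 2(i). Admissibility gives $f(\mathcal N)\ge f(\mathcal A)$.
- If $\mathcal N\supseteq\mathcal A\cup\mathcal T$, use Lemma 2(ii) and $nf(\mathcal N)\ge nf(\mathcal A)-n\Delta\ge nf(\mathcal A)-\frac13$.
- Any other $\mathcal N$ is outside the chain. Use Lemma 2(iv) and $np\ge2$.

Thus $f(\mathcal A)-S_n\le3c_1\exp(-c_2n\delta^2p/\theta)$, which gives (3) for large enough $n_0$. Shrink the neighbourhood so that $\Delta$ is small, and take $n=\lfloor1/(3\Delta)\rfloor$. This gives (4). ∎

*Remark 2.* With $\mathcal A=\emptyset$, channels satisfying the hypothesis exist for every $K\ge3$ and all powers. Set every $t_j$ equal to $t$, and decrease $t$ until some inequality in (1) becomes tight. This happens at some $t>1+P_1$, because $(1+P_2)(1+P_3)>1+P_2+P_3$.

*Remark 3.* Follow a straight line out of the region of [1] from such a channel, keeping $\mathcal A$ admissible, and let $u$ be the distance travelled. Since $\Delta=O(u)$, (4) gives $L=O(u^m)$ for every $m$.

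Suppose that an upper bound $\bar S\ge C_\Sigma$ has a convergent expansion in powers of $u^{1/d}$, for some integer $d\ge1$. Since $f(\mathcal A)-\bar S\le L$, this difference cannot have a positive leading coefficient. So $\bar S\ge f(\mathcal A)$ for all small $u$. No bound of this form can prove that this part of the boundary in [1] is exact.

### C. A lower bound on the loss of $n$-letter HK schemes

**Theorem 3.** *Let $\mathcal A=\emptyset$. For every compact set of channels, there are $c,d>0$ such that, for all channels in the set and all $n\ge1$,*
$$f(\emptyset)-S_n\ge\big(c\,2^{-n/2}\Delta\big)^d .$$

*Proof.* See Appendix C. ∎

Thus, for each $n$, the conditions of [1] are necessary and sufficient for $S_n$ to equal the interference-free sum rate. Combining Theorems 2 and 3 gives the following.

**Corollary 2.** *Let $\mathcal A=\emptyset$, and consider channels with $\Delta>0$ sufficiently near a channel as in Theorem 2. There are $c',c''>0$ such that*
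$$e^{-c''n}\le f(\emptyset)-S_n\le e^{-c'n}\qquad\text{for }\log\frac1\Delta\le n\le\frac1{3\Delta}.$$
*Moreover, for every $n$, every $K\ge3$ and all powers, $C_\Sigma>\max_{m\le n}S_m$ on a nonempty open set of gains.*

*Proof.* The first claim follows from (3) and from Theorem 3 with $\Delta\ge e^{-n}$. For the second, use Remark 2 and note that $e^{-c/\Delta}$ is eventually smaller than any fixed positive multiple of a power of $\Delta$. ∎

### D. Width of the flat zone at low power

Let $K=3$, $\mathcal A=\emptyset$, $P_2=P_3=P$ and $t_2=t_3=t$. Write $\nu_0=1+P_1$. The condition of [1] is $t\ge\nu_0(1+P/2)$, whereas Theorem 1 applies only when $t<\nu_0$. Between these values,
$$\Delta=2C(P)-C(2tP/\nu_0),$$
which ranges from $0$ to about $P^2/2$ for small $P$.

**Theorem 4.** *In this setting, let $\nu_0\le t<\nu_0(1+P/2)$.*

*(a) There are absolute constants $c_3,c_4,P_0>0$ such that $L\le c_3\exp(-c_4P^3/\Delta)$ whenever $P\le P_0$.*

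*(b) If $P\le\min(1,P_1/2)$ and $\Delta\ge\nu_0P^3/(4P_1)$, then $L\ge(\Delta/36)^2$.*

*Proof.* See Appendix D. ∎

For fixed $P_1$ and $P\to0$, the loss is therefore smaller than every power of $P$ when $\Delta=o(P^3/\log(1/P))$. It is at least a constant times $P^6$ once $\Delta$ exceeds a constant times $P^3$.

Table I summarizes the three-user case.

**Table I.** Effect of violating each condition of [1] for $K=3$. Users 2 and 3 may be interchanged.

| Case | Condition | Just beyond the condition |
|---|---|---|
| $\mathcal{MI}3_1$, with $1\le h_3^2\le1+P_1$ | $h_2^2\ge1+P_1+h_3^2P_3$ | $L>0$ |
| $\mathcal{MI}3_0$ | $h_2^2\ge1+P_1$ | $L>0$ |
| $\mathcal{MI}3_0$, with $h_2^2,h_3^2>1+P_1$ | $h_2^2P_2+h_3^2P_3\ge(P_2+P_3+P_2P_3)(1+P_1)$ | $L\le e^{-c/\Delta}$ |

## V. Conclusions

The conditions of [1] for decoding all the interference are of two kinds. Those on a single interferer are necessary. Where only conditions on several interferers are tight, the sum capacity follows the same formula beyond the boundary to all orders. For the interference-free formula, no HK scheme of fixed block length does so. It remains open whether, at low power, the loss just beyond this boundary is zero or merely exponentially small.

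## Appendix

### A. Proof of Lemma 1

Put $x=p/\theta\le1$. All implied constants in this proof are absolute.

Let $\imath$ be the information density of $n$ uses of a Gaussian channel with Gaussian input and signal-to-noise ratio (SNR) $y$. Then $\imath-nC(y)$ is distributed as $\sqrt{y/(1+y)}\sum_{l=1}^n\xi_l\xi_l'$, with independent standard normal factors. Hence, for $|s|\le\frac12$,
$$Ee^{s\imath}=e^{snC(y)}\Big(1-\frac{s^2y}{1+y}\Big)^{-n/2}\le e^{n(sC(y)+s^2y)}. \tag{5}$$

*Part (a).* We use the resolvability argument of [16]. Since $nC(mp/\sigma^2)\le n$, the claim is trivial for $n\delta<1$ if $c_1\ge e^{c_2}$. Assume $n\delta\ge1$.

Let $m=2$, and condition on $a\ne b$. Then $Y=v_a+v_b+G$ is Gaussian, with density $g$, and
$$I(Q;Y)=E\log\frac{p(Y|Q)}{g(Y)}.$$
By symmetry, take $(a,b)=(1,2)$. Averaging over $v_3,\dots,v_M$ inside the logarithm gives, by Jensen's inequality,
$$I(Q;Y)\le E\log\Big(1+\frac2M\big(e^{\imath(v_1;Y)}+e^{\imath(v_2;Y)}\big)+\frac4{M^2}e^{\imath(v_1,v_2;Y)}\Big). \tag{6}$$

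The first two information densities have SNR at most $y=x/(1+\delta)$, and the third has SNR at most $2y$. We have $r-C(y)\ge x\delta/8$ and $C(2y)\le2C(y)$. Take $s=\delta/16$ and use
$$\log\Big(1+\sum u_l\Big)\le s^{-1}\sum u_l^s .$$
By (5), the right side of (6) is $O(\delta^{-1}e^{-nx\delta^2/256})$, and $\delta^{-1}\le n$.

Conditioning on whether $a=b$ can only reduce $h(Y|Q)$, and $h(Y|Q,a=b)\ge h(G)$. Therefore
$$J_2(\sigma^2)\ge(1-1/M)\,nC(2p/\sigma^2)-O\big(ne^{-nx\delta^2/256}\big).$$
Since $1/M\le e^{-nx/4}$, the claim follows. For $m=1$, the same argument applies with $E\log(1+e^{\imath}/M)$ in place of (6).

*Part (b).* As $J_m$ decreases with the noise variance, we may assume that $\sigma^2+(m-1)p=\theta/(1+\delta)$.

Treat the other transmitted word, if any, as Gaussian noise. This is exact when $a\neq b$. The resulting SNR is $y=(1+\delta)x$, and $C(y)-r\ge x\delta/6$. Decode by listing all words whose information density exceeds $\tau=n(r+x\delta/12)$. There are three error events.

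- A given transmitted word is missed. By (5) with $s=-\delta/48$, this has probability at most $e^{-nx\delta^2/1152}$.
- Some other word is listed. By Markov's inequality, this has probability at most $Me^{-\tau}\le2e^{-nx\delta/12}$.
- For $m=2$, the indices coincide. This has probability at most $e^{-nx/4}$.

So the unordered set of indices is recovered with error probability $P_e\le5e^{-nx\delta^2/1152}$. Since $\log M\le2n$, Fano's inequality gives
$$H_m-J_m(\sigma^2)\le2\sqrt{P_e}+4nP_e\le6n\sqrt{P_e}.\qquad∎$$

### B. Proof of Lemma 3

Condition on $W$, and let $D=D(P_{A|W}\|P_G)$. The hypotheses give $ED\le n\epsilon$. We use two published facts, with expectations conditional on $W$.

- By [17], $A$ and $G$ have a coupling with $E\|A-G\|^2\le2\sigma^2D$. We take it independent of $B$.
- By [14, Prop. 2], the density $g$ of $B+G$ satisfies $\|\nabla\log g(y)\|\le(3\|y\|+4E\|B\|)/\sigma^2$.

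For each value of $W$,
$$h(B+G)-h(B+A)=D(P_{B+A}\|P_{B+G})+E[\log g(B+A)-\log g(B+G)].$$
The divergence lies in $[0,D]$. Integrating the gradient bound along a segment bounds the last term in absolute value by
$$\sigma^{-2}E\Big[\big(\tfrac32\|A\|+\tfrac32\|G\|+3\|B\|+4E\|B\|\big)\,\|A-G\|\Big].$$
Average over $W$ and apply the Cauchy-Schwarz inequality. ∎

### C. Proof of Theorem 3

Implied constants here depend only on the compact set. Suppose that $\min F\ge n(f(\emptyset)-\epsilon)$ with $0<\epsilon<1$. It suffices to show that $\Delta=O(2^{n/2}\epsilon^{1/d})$ for a fixed $d$.

Fix $j\in\mathcal F$, and put $W=(U_j,Q)$ and $B=h_jX_j$. Let $B'$ be a conditionally independent copy of $B$ given $W$, and let $V_j=E\|B-B'\|^2$.

The Gaussian maximum entropy bound gives $I(X_j;Y_j|W)\le V_j/(4t_j)$. It also shows that the last term of $F(\mathcal N)$ is at most $\frac n2\log\nu(\mathcal N)$. Taking $\mathcal N$ to minimize $f$, we obtain
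$$\Delta\le\epsilon+\frac1n\sum_{j\in\mathcal F}\frac{V_j}{4t_j}. \tag{7}$$
We bound $V_j$ in three steps.

*Step 1: $B$ can be estimated accurately.* Each of the $K$ terms of $F(\emptyset)$ is at most the corresponding $nC(P_l)$, so each is within $n\epsilon$ of it. Let $A=X_1+Z_1$, and let $G\sim N(0,(1+P_1)I_n)$ be independent of everything else. Revealing interfering inputs to receiver 1 gives
$$h(A|W)\ge h(G)-n\epsilon,\qquad h(B+A|W)-h(B+Z_1|W)\ge nC(P_1)-n\epsilon .$$
By Lemma 3,
$$I(B;B+Z_1|W)-I(B;B+G|W)\le n(\epsilon+\omega(\epsilon)).$$
The derivative of mutual information with respect to SNR is half the minimum mean square error [18], and this error decreases with SNR. Hence
$$\mu:=E\big\|B-E[B|B+Z_1,W]\big\|^2=O(n\sqrt\epsilon).$$

*Step 2: small differences.* Let $\phi$ be the standard Gaussian density. The conditional density of $B+Z_1$ given $W$ is at most $(2\pi)^{-n/2}$. Writing the posterior variance in terms of two posterior samples gives
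$$2\mu\ge(2\pi)^{n/2}E\int\|B-B'\|^2\phi(y-B)\phi(y-B')\,dy=2^{-n/2}E\big[\|B-B'\|^2e^{-\|B-B'\|^2/4}\big].$$
So, for any $R>0$, the event $\|B-B'\|\le2R$ contributes $O(n2^{n/2}e^{R^2}\sqrt\epsilon)$ to $V_j$.

*Step 3: large differences.* Let $\psi(x)=(\|x\|-R/2)_+^2$. The complementary event contributes at most
$$8E\big[\|B\|^2\mathbf 1\{\|B\|>R\}\big]\le32E\psi(B)\le32E\psi(h_jY_j),$$
where the last step uses the convexity of $\psi$.

Put $\sigma_j^2=t_j+q_j$ and $G'\sim N(0,\sigma_j^2I_n)$. Since $I(X_j;Y_j|Q)\ge nC(P_j)-n\epsilon$, the divergence of $h_jY_j$ from $G'$ is at most $n\epsilon$. The function $\sqrt\psi$ is 1-Lipschitz, so the coupling of [17] gives
$$E\psi(h_jY_j)\le2E\psi(G')+4\sigma_j^2n\epsilon .$$
Finally,
$$E\psi(G')\le e^{-R^2/(16\sigma_j^2)}E\big[\|G'\|^2e^{\|G'\|^2/(4\sigma_j^2)}\big]=2n\sigma_j^2\,2^{n/2}e^{-R^2/(16\sigma_j^2)}.$$

Choose $R^2=\frac14\log(1/\epsilon)$, and take $d\ge4$ with $d\ge64\sigma_j^2$ for all $j$ on the compact set. Then $V_j=O(n2^{n/2}\epsilon^{1/d})$, and (7) completes the proof. ∎

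### D. Proof of Theorem 4

*Part (a).* If $\Delta>P^3$, the bound follows from $L\le\Delta\le1$ by taking $c_3\ge e^{c_4}$.

Otherwise, $t/\nu_0=1+P/2+O(P^2)$. Choose
$$p=\frac{tP}8,\qquad\theta=t\Big(1+\frac P8\Big),\qquad\delta=\frac P8,\qquad n=\Big\lfloor\frac1{3\Delta}\Big\rfloor .$$
Then $\theta/(1+\delta)=t$ and $(1+\delta)\theta=t(1+P/4+O(P^2))$. Also,
$$t+tP-p=t\Big(1+\frac{7P}8\Big),\qquad \nu_0+p=t\Big(1-\frac{3P}8+O(P^2)\Big),$$
$$\nu_0+2tP-2p\ge\nu_0+tP-p=t\Big(1+\frac{3P}8+O(P^2)\Big).$$
For small $P$, condition (2) therefore holds, and one of parts (i)–(iii) of Lemma 2 applies to each $\mathcal N$.

For $\mathcal N=\emptyset$ and $\mathcal N=\{2,3\}$, we get $F(\mathcal N)\ge nf(\emptyset)-3\eta$ as in Theorem 2. For a singleton $\mathcal N$,
$$f(\mathcal N)-f(\emptyset)+C\Big(\frac p{\nu(\mathcal N)}\Big)-r=\frac12\log\frac{1+(tP+p)/\nu_0}{(1+P)(1+p/\theta)}=\frac{29}{128}P^2+O(P^3).$$
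This exceeds $1/n=O(P^3)$, so the same bound on $F(\mathcal N)$ holds.

Thus $L\le3\eta/n$. The claim follows because $n\delta^2p/\theta$ is at least a constant times $P^3/\Delta$.

*Part (b).* By changing signs, assume $h_2=h_3=\sqrt t$. Fix $\epsilon>L$. By Fano's inequality, there are independent centered inputs of some length $n$ with
$$I(X_l;Y_l)\ge nC(P_l)-n\epsilon,\qquad l=1,2,3.$$

Put $\gamma=\sqrt{1+P}$ and $\kappa=(1+\gamma)/(2\sqrt t)$. Since $\kappa^2\le(1+P)/\nu_0$, we have $1-\kappa^2\ge P_1/(2\nu_0)$. With fresh standard Gaussian noise $Z'$, define
$$Y'=\sqrt t\,(X_2+X_3)+Z_1,\qquad Y''=\tfrac{\gamma-1}2(X_3-X_2)+\sqrt{1-\kappa^2}\,Z'.$$
Then $\kappa Y'+Y''=X_2+\gamma X_3+Z$, where $Z$ is standard Gaussian noise.

Apply Lemma 3 with $A=X_2+Z$, $B=\gamma X_3$ and $\sigma=\gamma$. Here $B+G$ has the law of $\gamma Y_3$, so
$$I(X_2,X_3;\kappa Y'+Y'')\ge n\big(2C(P)-\epsilon-\omega(\epsilon)\big).$$
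The outputs $Y'$ and $Y''$ are independent given the inputs. Hence the left side is at most the sum of
$$I(X_2,X_3;Y')=h(Y_1)-h(Z_1)-I(X_1;Y_1)\le nC(2tP/\nu_0)+n\epsilon$$
and
$$I(X_2,X_3;Y'')\le\frac{n(\gamma-1)^2P}{4(1-\kappa^2)}\le\frac{n\nu_0P^3}{8P_1}\le\frac{n\Delta}2 .$$
Let $\epsilon\downarrow L$. Since $P\le1$ and $L\le\Delta\le1$, we obtain
$$\frac\Delta2\le3L+10\sqrt{2L}\le18\sqrt L .\qquad∎$$
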